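# NONPARAMETRIC TEACHING WITHOUT REALIZABILITY VIA TIME REVERSAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric convergence guarantees for teaching from a fixed pool assume that the learner can fit every label. When it cannot, constant-step updates push it away from the best fit, and both random and greedy selection stall. We show that example selection alone removes this error floor. *Time-Reversed Teaching* (TRT) starts at the best fit, inverts the learner's updates while keeping the orbit bounded, and presents the examples in the opposite order. For the Hessian-preconditioned squared-loss learner, every pool of $n$ examples with arbitrary labels admits a sequence of $n\,\mathrm{polylog}(n/\varepsilon)$ examples that reaches relative excess risk $\varepsilon$ from all initializations. The step is constant, the labels are unchanged, and the output is the last iterate. A step depending only on $n$ and the dimension gives linear convergence at the noiseless rate, up to constants. We also determine the exact step threshold. With the standard normalization, both first-order and preconditioned learners can be taught the best fit on every pool when the step multiplier is below one, and this fails at every multiplier above one.

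## 1 INTRODUCTION

In nonparametric teaching, a teacher chooses the examples on which a kernel learner takes functional gradient steps (Zhang et al., 2023). Geometry-Aware Teaching (GAT; Anonymous, 2027) pairs this choice with preconditioning by the full-pool Hessian. Its guarantees are geometric and free of the kernel condition number. They require realizability: some function in the learner's space must fit the entire pool.

Noisy labels and low-rank models generally violate this requirement. The gradients of individual examples then cancel on average at the best fit, but they do not vanish. Uniform sampling settles at an excess risk proportional to the step. Selecting large residuals can leave a bias that persists as the step tends to zero. On its non-realizable contour task, GAT is in fact eventually overtaken by uniform sampling (Anonymous, 2027, Appendix F.3).

The usual remedies are decreasing steps, averaging, and variance reduction. Each changes the learner, which a teacher cannot do. We therefore ask: *Can a teacher who only selects examples make an arbitrary pool as easy to learn as a realizable one?*

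For the preconditioned learner, the answer is yes up to polylogarithmic factors in the number of passes. Let $d$ be the dimension and $\nu$ the step multiplier. Whenever $1/\nu$ exceeds a fixed polynomial in $\log n+\min\{\log(1/\varepsilon),d^2\}$, a sequence of

$$O\Big(\frac n\nu\log\frac{2d}\varepsilon\Big)$$

examples reaches relative excess risk $\varepsilon$. No condition is placed on the residuals, which may vanish on most of the pool or span arbitrarily many scales.

The contributions are as follows:

- We prove this uniform guarantee (Theorem 10). Its dependence on $n$, $\nu$, and $\varepsilon$ matches a lower bound that already holds for noiseless labels (Proposition 12).
- We show that $\nu=1$ is the exact threshold for teaching the best fit on every pool, with or without preconditioning (Theorem 5).
- We deduce that slightly more than $2d$ symmetrically corrupted examples suffice to teach the uncorrupted target to arbitrary accuracy (Corollary 6).

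## 2 RELATED WORKS

**Iterative and Nonparametric Teaching.** Exponential teachability is known for teachers that synthesize, combine, or rescale examples (Liu et al., 2017), and for teachers that synthesize labels (Liu et al., 2021). These operations let the teacher shrink the update near the target. Lessard et al. (2019) use optimal control to show that planning can outperform greedy teaching. We take the learners and step normalization of Anonymous (2027), drop realizability, and allow only unmodified pool examples.

**Example Order and the Noise Floor.** Constant-step stochastic gradient and Kaczmarz methods have an error floor on inconsistent systems (Needell, 2010; Dieuleveut et al., 2020). Modified updates remove it (Johnson & Zhang, 2013; Zouzias & Freris, 2013). With the update fixed, optimized permutations give polynomial rates (Lu et al., 2022; Cha et al., 2023).

The closest result is due to Rajput et al. (2022). They obtain exponential convergence in one dimension by finding an initialization that a chosen order sends exactly to the minimizer, and then using contraction. Our Lemma 4 is an approximate form of that reduction. They also prove a polynomial lower bound for permutations of general convex quadratics in higher dimension. Our results hold in every dimension and avoid that bound by using squared losses and allowing repetitions.

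**Backward Iteration and Control.** Composing random contractions in reverse order gives convergence to a random point (Diaconis & Freedman, 1999; Dherin et al., 2025), whereas we prescribe the limit. In one dimension, prescribing it amounts to an expansion in a noninteger base (Rényi, 1957). Our uniform proof borrows two further ideas. Following a closed loop to gain controllability is the return method of Coron (1992). Adjusting sampling probabilities by linear feedback is in the spirit of the self-balancing walk of Alweiss et al. (2021).

## 3 BACKGROUND

**Notation.** We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Squares of vectors are entrywise.

**Assumption 1** (Agnostic finite-pool teaching). *The learner works in a $d$-dimensional reproducing kernel Hilbert space. In an orthonormal basis, the function with coefficients $c$ takes the value $\psi_i^\top c$ at pool point $i$, where $\psi_i\ne0$. The labels $y_1,\dots,y_n$ are arbitrary real numbers, and*

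$$F(c)=\frac1{2n}\sum_{i=1}^n(\psi_i^\top c-y_i)^2,\qquad H=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top\succ0. \tag{1}$$

Write $c_*$ for the minimizer, $F_*=F(c_*)$, and $E_t=F(c_t)-F_*$.

**Teaching protocol.** The teacher knows the pool and presents one example per round, with repetition allowed. On example $i$, the preconditioned and first-order learners respectively update

$$c\mapsto c-\frac\nu n(\psi_i^\top c-y_i)H^{-1}\psi_i,\qquad c\mapsto c-\frac{\nu}{n\|H\|}(\psi_i^\top c-y_i)\psi_i. \tag{2}$$

These are the learners of Anonymous (2027) with batch size one and the universal batch bound $R=n$. The multiplier $\nu$ is constant throughout a run.

**Definition 2** (Balanced target). *A vector $c_\circ$ is balanced if it minimizes $\sum_ip_i(\psi_i^\top c-y_i)^2$ for some positive weights $p_i$.*

The target is $c_\circ=c_*$ unless stated otherwise. Let $\Sigma=nH$ for the preconditioned learner and $\Sigma=n\|H\|I$ for the first-order learner. Set

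$$z=\Sigma^{1/2}(c-c_\circ),\qquad u_i=\Sigma^{-1/2}\psi_i,\qquad \xi_i=\psi_i^\top c_\circ-y_i,\qquad P_{ij}=u_i^\top u_j.$$

Both updates become

$$\mathcal T_i(z)=z-\nu r_i(z)u_i,\qquad r_i(z)=\xi_i+u_i^\top z, \tag{3}$$

with $0\preceq P\preceq I$. For $\nu\le1$, each $\mathcal T_i$ is nonexpansive. The extra index $0$ denotes a skipped round, with $u_0=0$ and $\mathcal T_0=\mathrm{id}$.

For the preconditioned learner and the target $c_*$, the matrix $P$ is a projection, and

$$\sum_iu_iu_i^\top=I,\qquad\sum_ir_i(z)u_i=z,\qquad F(c)-F_*=\frac{\|z\|^2}{2n},\qquad F_*=\frac{\|\xi\|^2}{2n}. \tag{4}$$

## 4 TRT: TIME-REVERSED TEACHING

We first explain why forward selection stalls. We then introduce time reversal and determine the steps at which it always succeeds. Finally, we use preconditioning to obtain a rate that is uniform over pools and labels. All proofs are in Appendix A.

### 4.1 The Error Floor under Forward Selection

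**Proposition 3** (Forward Obstructions). *Consider the preconditioned learner with $0<\nu\le1$.*

1. *Every sequence satisfies $\max\{E_t,E_{t+1}\}\ge\frac{\nu^2}{8n}\min_i\xi_i^2P_{ii}$ for all $t$.*
2. *There are a four-point pool and an initialization for which GAT has $E_t\ge1/128$ for all $t$ and all such $\nu$.*

When no residual $\xi_i$ vanishes, no infinite sequence converges to the best fit. The teacher must therefore aim at a specified final round.

### 4.2 Planning Backward from the Target

For $\nu<1$, the update is invertible:

$$\mathcal T_i^{-1}(z)=z+\frac{\nu}{1-\nu P_{ii}}\,r_i(z)u_i. \tag{5}$$

**Lemma 4** (Reversal). *Let $0<\nu<1$ and $z_0=0$. Suppose $\|z_{t+1}-\mathcal T_{i_t}^{-1}(z_t)\|\le\zeta$ for $0\le t<T$. Define*

$$\Gamma_t=(I-\nu u_{i_0}u_{i_0}^\top)\cdots(I-\nu u_{i_{t-1}}u_{i_{t-1}}^\top).$$

*Presenting $i_{T-1},\dots,i_0$ takes any initial state $z$ to a state of norm at most $\|\Gamma_T\|\,\|z-z_T\|+T\zeta$.*

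It thus suffices to keep an orbit of the expanding maps (5) bounded while using enough different examples to make $\Gamma_T$ small. The teacher never needs to observe the learner.

On a suitable subset of the pool, our first rule selects

$$i_t\in\arg\min_i\frac{|r_i(z_t)|}{\sqrt{1-\nu P_{ii}}}. \tag{6}$$

Where GAT favors large residuals in forward time, this rule takes the smallest normalized residual in backward time. The normalization prevents every residual in the subset from changing sign, which confines the orbit to a simplex.

**Theorem 5** (Exact Step Threshold). *Under Assumption 1, consider either learner.*

1. *Let $0<\nu<1$ and let $c_\circ$ be balanced. There is a constant $C$, depending on the pool, $c_\circ$, and $\nu$, with the following property. For each $0<\varepsilon<1/2$, some sequence of length $T\le C\log^2(1/\varepsilon)$ gives*
$$\|c_T-c_\circ\|\le\varepsilon(1+\|c_0-c_\circ\|)\quad\text{for every }c_0.$$
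*If every $d$ of the $\psi_i$ are independent, $T\le C\log(1/\varepsilon)$ suffices.*
2. *For every $\nu>1$, there are a pool and an initialization for which $E_t$ is bounded away from zero, uniformly over all sequences and all $t$.*

**Corollary 6** (Teaching the Truth from Noisy Labels). *Suppose every $d$ of the $\psi_i$ are independent. Suppose also that the errors $y_i-\psi_i^\top c_\circ$ are independent, symmetric, and almost surely nonzero. With probability at least*

$$1-2^{1-n}\sum_{k=0}^{d-1}\binom{n-1}k,$$

*the true vector $c_\circ$ is balanced, so Theorem 5 teaches it in $O(\log(1/\varepsilon))$ rounds at any $0<\nu<1$.*

This probability tends to one as $d\to\infty$ with $n/d$ bounded below by a constant larger than two.

### 4.3 Uniform Convergence with Preconditioning

The constant in Theorem 5 can deteriorate with the instance. To remove this dependence, we now use the preconditioned learner and sample backward with nearly uniform probabilities. By (4), the mean backward motion is then a dilation. Raising or lowering the probability of example $j$ adds a drift along $\pm r_ju_j$.

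The difficulty is that this drift vanishes with $r_j$. An example with a tiny residual still amplifies the noise created by other examples, yet offers almost no means of correcting it. We handle this by making deliberate excursions that enlarge such residuals.

Fix

$$m=\lfloor\nu^{-1/30}\rfloor,\qquad\delta=m^{-3},\qquad\sigma=m^{-4},\qquad\theta=m^{-12}. \tag{7}$$

Lemmas 7–9 assume $m\ge\max\{m_0,\log n\}$, where $m_0$ is a sufficiently large absolute constant.

**Scales.** Let $S_{jl}=P_{jl}^2$. The row sums of $S$ are $P_{jj}\le1$, so we may define $a\ge0$ by

$$a^2=\sum_{k\ge0}\theta^{2k}S^k\xi^2,\qquad\text{which gives}\qquad a_j^2=\xi_j^2+\theta^2\sum_lP_{jl}^2a_l^2. \tag{8}$$

Let $J=\{j:a_j>0\}$. For $x\in\mathbb R^J$ and $j,l\in J$, put

$$z(x)=\theta\sum_{l\in J}a_lx_lu_l,\qquad M_{jl}=\frac{\theta P_{jl}a_l}{a_j},\qquad\rho_j(x)=\frac{\xi_j}{a_j}+(Mx)_j.$$

Then $r_j(z(x))=0$ for $j\notin J$, while for $j\in J$,

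$$r_j(z(x))=a_j\rho_j(x),\qquad \frac{\xi_j^2}{a_j^2}+\sum_lM_{jl}^2=1. \tag{9}$$

**Layers.** Set $J_0=J$. For $b=1,\dots,m$, define

$$G_b=\Big\{j\in J_{b-1}:\sum_{l\in J_{b-1}}M_{jl}^2\le\sigma^2\Big\},\qquad J_b=J_{b-1}\setminus G_b. \tag{10}$$

Thus a residual depends only weakly on its own and later layers. We control the coordinates in $\mathcal G=G_1\cup\dots\cup G_m$, and extend vectors in $\mathbb R^{\mathcal G}$ by zero. The remaining coordinates are negligible.

**Lemma 7** (Few Layers Suffice). *We have $\|a\|\le2\|\xi\|$, and $a_j\le2m^{-8m}\|\xi\|$ for $j\in J_m$. If $m\ge d(d+1)$, then $J_m$ is empty.*

The next lemma is the central step. It constructs a loop on which each controlled residual becomes large at some time, while a coordinate moves only when its own residual is large.

**Lemma 8** (Exploration Loop). *Let $Q=2m^3$. There are points $\gamma^0,\dots,\gamma^Q\in\mathbb R^{\mathcal G}$ with $\gamma^0=\gamma^Q=0$, and sets $\mathcal A_1,\dots,\mathcal A_Q$ with union $\mathcal G$, such that for every $q$:*

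1. *$\gamma^q-\gamma^{q-1}$ is supported on $\mathcal A_q$, and its entries have magnitude at most $3\sqrt m$;*
2. *$|\rho_j|\ge\delta/2$ on the segment $[\gamma^{q-1},\gamma^q]$ for all $j\in\mathcal A_q$;*
3. *$\|\gamma^q\|_\infty\le3m$ and $\|M\gamma^q\|_\infty\le3m$.*

TRT follows this loop repeatedly in backward time, correcting the sampling error in each coordinate whenever that coordinate is active.

**Lemma 9** (Tracking). *For every $T$, there are indices and points satisfying the hypotheses of Lemma 4 with*

$$\zeta=16m\nu\max_{j\in J_m}a_j,\qquad\|z_T\|\le\|\xi\|,\qquad\|\Gamma_T\|^2\le2d\,e^{-\nu T/(4n)}.$$

*An empty maximum is zero.*

**Theorem 10** (Agnostic Teaching at the Realizable Rate). *There is an absolute constant $C_0$ such that the following holds. Under Assumption 1, let $0<\varepsilon<1$ and*

$$0<\nu\le\Big[C_0\big(\log(2n)+\min\{\log(1/\varepsilon),\,d^2\}\big)\Big]^{-30}. \tag{11}$$

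*There is a sequence of at most*

$$\Big\lceil\frac{4n}\nu\log\frac{16d}\varepsilon\Big\rceil \tag{12}$$

*pool examples after which the preconditioned learner, from every initialization, has excess risk at most $\varepsilon(E_0+F_*)$.*

The two terms in the minimum give two immediate consequences.

**Corollary 11** (Teaching Complexity). *For every pool and all labels:*

1. *a constant step depending only on $n$ and $\varepsilon$ gives the guarantee of Theorem 10 in $O(n\log^{31}(2n/\varepsilon))$ rounds;*
2. *any fixed $\nu\le[C_0(\log(2n)+d^2)]^{-30}$ gives it for every $\varepsilon$ in $O((n/\nu)\log(2d/\varepsilon))$ rounds.*

The construction uses only $P$ and $\xi$. It therefore shares GAT's invariance to rescaling of the kernel eigenvalues. When $m\ge\log(n/\varepsilon)$, the proof gives a randomized construction whose arithmetic cost is polynomial in $n$ and $1/\nu$.

**Proposition 12** (Matching Lower Bound). *For every $n$, there are a realizable pool and an initialization on which $E_T\le\varepsilon E_0$ requires $T\ge(1-\varepsilon)n$ at every step size. For $\nu\le1/2$, it also requires $T\ge\frac n{4\nu}\log(1/\varepsilon)$.*

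Hence, for $\varepsilon\le1/(2n)$, the bound (12) is within a constant factor of the worst-case cost of noiseless teaching at the same pool size and step.

## 5 CONCLUDING REMARKS AND FUTURE WORK

Fast teaching does not require realizability. Backward planning reaches the best fit at every step below an exact threshold. With Hessian preconditioning, it does so in polylogarithmically many passes on every pool.

These results are theoretical and concern one example per round. The exponent $30$ is not optimized and does not give practical step sizes. We have not settled the endpoint $\nu=1$. We also leave open whether a uniform rate holds at an absolute constant step, for larger batches, or without preconditioning.

## REFERENCES

R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

Anonymous. Rethinking nonparametric teaching via geometry. Under review at *ICLR*, 2027.

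J. Cha, J. Lee, and C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In *ICML*, 2023.

J.-M. Coron. Global asymptotic stabilization for controllable systems without drift. *Mathematics of Control, Signals and Systems*, 1992.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

B. Dherin, B. Avelin, A. Karlsson, H. Mazzawi, J. Gonzalvo, and M. Munn. How iteration composition influences convergence and stability in deep learning. arXiv:2502.01557, 2025.

P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 1999.

A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

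R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

L. Lessard, X. Zhang, and X. Zhu. An optimal control approach to sequential machine teaching. In *AISTATS*, 2019.

W. Liu et al. Iterative machine teaching. In *ICML*, 2017.

W. Liu et al. Iterative teaching by label synthesis. In *NeurIPS*, 2021.

Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. In *NeurIPS*, 2022.

D. Needell. Randomized Kaczmarz solver for noisy linear systems. *BIT Numerical Mathematics*, 2010.

S. Rajput, K. Lee, and D. Papailiopoulos. Permutation-based SGD: Is random optimal? In *ICLR*, 2022.

A. Rényi. Representations for real numbers and their ergodic properties. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1957.

C. Zhang, X. Cao, W. Liu, I. Tsang, and J. Kwok. Nonparametric iterative machine teaching. In *ICML*, 2023.

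A. Zouzias and N. M. Freris. Randomized extended Kaczmarz for solving least squares. *SIAM Journal on Matrix Analysis and Applications*, 2013.

# Appendix

## A PROOFS

### A.1 Proof of Proposition 3

A forward step gives $z'=(I-\nu u_iu_i^\top)z-\nu\xi_iu_i$. Hence $\|z\|+\|z'\|\ge\nu|\xi_i|\sqrt{P_{ii}}$, and (4) gives the first claim.

For the second, take $d=1$, all $\psi_i=1$, labels $(0,0,0,1)$, and $c_0=1/2$. GAT selects a largest absolute residual, and the step is $\nu/4$. It moves toward $1$ when $c<1/2$ and toward $0$ when $c>1/2$. Under any tie rule, the interval $|c-1/2|\le\nu/8$ is invariant. Since $c_*=1/4$, we obtain $E_t=\frac12(c_t-\frac14)^2\ge1/128$. ∎

### A.2 Proof of Lemma 4

Nonexpansiveness gives $\|\mathcal T_{i_t}(z_{t+1})-z_t\|\le\zeta$. By induction, $\mathcal T_{i_0}\circ\dots\circ\mathcal T_{i_{T-1}}$ maps $z_T$ to within $T\zeta$ of zero. This map is affine with linear part $\Gamma_T$. ∎

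### A.3 Proof of Theorem 5

It suffices to prove the first claim in the coordinates $z$. Replacing $(u_i,\xi_i)$ by $(-u_i,-\xi_i)$ does not change $\mathcal T_i$, so assume $\xi_i\ge0$.

**Reduction to simplices.** Balance gives $\sum_ip_i\xi_iu_i=0$. Decompose $(p_i\xi_i)_i$ into extreme rays of the cone $\{\omega\ge0:\sum_i\omega_iu_i=0\}$. This covers $\{i:\xi_i>0\}$ by subsets $\mathcal I$ such that $\sum_{i\in\mathcal I}\omega_iu_i=0$ with positive coefficients, and every proper subfamily is independent.

Fix one such set and let $W=\mathrm{span}\{u_i:i\in\mathcal I\}$. The sum $\sum_{i\in\mathcal I}\omega_ir_i(z)$ is a positive constant. Therefore

$$\Delta=\{z\in W:r_i(z)>0\text{ for all }i\in\mathcal I\}$$

is bounded, and it contains zero. Starting at $z_0=0$, choose $i_t\in\mathcal I$ by (6) and set $z_{t+1}=\mathcal T_{i_t}^{-1}(z_t)$.

**The orbit stays in $\Delta$.** Let $N=I-\nu P\succ0$ and $s_j=r_j/\sqrt{N_{jj}}$. Then

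$$\kappa=\max_{i\ne j}\frac{|N_{ij}|}{\sqrt{N_{ii}N_{jj}}}<1.$$

By (5), selecting $i$ gives $s_i'=s_i/N_{ii}\ge s_i$. For $j\in\mathcal I\setminus\{i\}$, minimality of $s_i$ gives

$$s_j'=s_j-\frac{N_{ij}}{\sqrt{N_{ii}N_{jj}}}s_i\ge(1-\kappa)s_j>0. \tag{13}$$

**The residuals stay away from zero.** For a nonempty proper subset $\mathcal J\subset\mathcal I$, independence shows that the flat

$$L_{\mathcal J}=\{z\in W:r_j(z)=0\text{ for all }j\in\mathcal J\}$$

is nonempty. It also gives a constant $A\ge1$ such that, on $\Delta$ and for all these subsets,

$$A^{-1}\max_{j\in\mathcal J}s_j\le\mathrm{dist}(z,L_{\mathcal J})\le A\max_{j\in\mathcal J}s_j.$$

If $i_t\in\mathcal J$ and $f\in L_{\mathcal J}$, expanding (3) gives

$$\|z_{t+1}-f\|^2-\|z_t-f\|^2=\nu(2-\nu P_{i_ti_t})\,r_{i_t}(z_{t+1})^2. \tag{14}$$

In particular, such a step cannot decrease the distance to $L_{\mathcal J}$.

Let $s_{(k)}$ be the $k$th smallest of the $s_j$, $j\in\mathcal I$. We show by downward induction that each $s_{(k)}$ is bounded away from zero along the orbit. For $k=|\mathcal I|$, this follows from the constant positive sum above.

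Suppose $s_{(k+1)}\ge\tau>0$ at all times. Consider a maximal time interval on which $s_{(k)}<(1-\kappa)\tau$. By (13), no new index can enter the set $\mathcal J$ of the $k$ smallest during this interval. Thus $\mathcal J$ is fixed and contains every selected index, so the distance to $L_{\mathcal J}$ is nondecreasing. At the start of the interval,

$$s_{(k)}\ge\min\{s_{(k)}(z_0),(1-\kappa)^2\tau\}.$$

Throughout the interval, $s_{(k)}$ is at least $A^{-2}$ times this number. This completes the induction.

**Contraction.** The right side of (14) is now bounded below by a positive constant. Since $\Delta$ is bounded, any stretch using only a proper subset of $\mathcal I$ has bounded length. Hence all windows of some fixed length contain every index of $\mathcal I$.

A factor $I-\nu u_iu_i^\top$ strictly shortens a vector unless that vector is orthogonal to $u_i$, in which case it fixes it. The product over a window therefore has norm below one on $W$. There are finitely many possible windows, so $\|\Gamma_t|_W\|$ decays geometrically.

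The updates preserve the component in $W^\perp$. By Lemma 4 applied in $W$, a sequence of $O(\log(1/\eta))$ examples thus realizes a map $\mathcal B$ with

$$\|\mathcal B(z)-\Pi_{W^\perp}z\|\le\eta(1+\|z\|),$$

where $\Pi$ denotes orthogonal projection. If $\xi_i=0$, repeating example $i$ gives the same conclusion for $W=\mathrm{span}\{u_i\}$.

These finitely many subspaces span $\mathbb R^d$. The product of the projections onto their complements therefore has norm $\lambda<1$. One cycle through the corresponding sequences maps $z$ to a state of norm at most $\lambda\|z\|+O(\eta)(1+\|z\|)$. Take $\eta$ to be a small multiple of $\varepsilon$ and run $O(\log(1/\varepsilon))$ cycles. This proves the general bound.

If every $d$ features are independent and $\xi\ne0$, a single set $\mathcal I$ already has $W=\mathbb R^d$. If $\xi=0$, cyclic presentation contracts geometrically. Both cases need only $O(\log(1/\varepsilon))$ rounds.

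**Sharpness.** Given $\nu>1$, choose a power of two $n\ge2$ with $\eta=\nu/n\in(1/2,1]$. Take $d=1$, all $\psi_i=1$, and equally many labels $+1$ and $-1$. Then $c_*=0$, and both learners update by $c\mapsto(1-\eta)c\pm\eta$. Starting at $c_0=1$, every sequence has $2\eta-1\le|c_t|\le1$. ∎

### A.4 Proof of Corollary 6

For $n$ vectors in $\mathbb R^d$ of which every $d$ are independent, exactly $2\sum_{k<d}\binom{n-1}k$ strict sign patterns have the form $(\mathrm{sgn}\,\psi_i^\top v)_i$ (Cover, 1965). The signs of $\xi$ are uniform. With the stated probability, therefore, no $v$ satisfies $\xi_i\psi_i^\top v>0$ for all $i$.

On this event, no nonzero $v$ satisfies all the weak inequalities either. Such a $v$ would be orthogonal to at most $d-1$ features. These are independent, so a small perturbation would make every inequality strict.

Stiemke's alternative states that vectors $w_i$ have a strictly positive linear dependency unless some $v$ has $w_i^\top v\ge0$ for all $i$, with at least one strict inequality. It gives $p_i>0$ with $\sum_ip_i\xi_i\psi_i=0$, so $c_\circ$ is balanced. ∎

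### A.5 Proof of Lemma 7

Summing (8) over $j$ gives $\|a\|^2\le\|\xi\|^2+\theta^2\|a\|^2$, which proves the first claim.

For $j\in J_b$ with $b\ge1$, definition (10) gives $\sigma^2a_j^2<\theta^2\sum_{l\in J_{b-1}}S_{jl}a_l^2$. By induction, $\sigma^{2b}a_j^2\le\theta^{2b}(S^ba^2)_j$ on $J_b$. Fix $j\in J_m$ and write $t_k=(S^k\xi^2)_j$. Then

$$\sigma^{2m}a_j^2\le\sum_{k\ge m}\theta^{2k}t_k. \tag{15}$$

Since $0\le t_k\le\|\xi\|^2$, we obtain $a_j\le2(\theta/\sigma)^m\|\xi\|=2m^{-8m}\|\xi\|$.

The matrix $S$ is the Gram matrix of the symmetric matrices $u_ju_j^\top$. Its rank is at most $D=d(d+1)/2$, and its eigenvalues lie in $[0,1]$. It is therefore annihilated by a polynomial $x\prod_{i=1}^D(x-\lambda_i)$ with $\lambda_i\in[0,1]$. Consequently,

$$t_k\le\sum_{i=1}^D\binom Di t_{k-i}\qquad(k>D).$$

For $k\le D$, equation (8) gives $t_k\le\theta^{-2D}a_j^2$. Because $(1+\frac1{2D})^D-1<1$, induction yields $t_k\le(2D)^k\theta^{-2D}a_j^2$ for all $k$.

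If $m\ge2D$, then (15) implies

$$m^{-8m}\le2(m\theta^2)^m\theta^{-m}=2m^{-11m}.$$

This is false, so $J_m$ is empty. ∎

### A.6 Proof of Lemma 8

Define a random walk in $\mathbb R^{\mathcal G}$ by $X^0=0$ and

$$O_s=\{j\in\mathcal G:|\rho_j(X^s)|\ge\delta\},\qquad X_j^s=X_j^{s-1}+g_j^s\mathbf 1\{j\in O_{s-1}\},$$

where the $g_j^s$ are independent standard Gaussians. We run stages $s=1,\dots,m$.

**Each residual is likely to become large.** Put $p_s=\frac18[(1+1/m)^s-1]$, so that $p_s=(1+1/m)p_{s-1}+\frac1{8m}$. We claim that

$$\Pr(j\notin O_s)\le p_s\qquad\text{for }j\in G_b\text{ and }b-1\le s<m. \tag{16}$$

We use induction on $s$. If $s=0$, then $b=1$, and (9)–(10) give $|\rho_j(0)|^2\ge1-\sigma^2$. Thus $j\in O_0$.

For $s\ge1$, let $\mathcal E=G_1\cup\dots\cup G_{b-1}$ and $W_j=\sum_{l\in\mathcal E}M_{jl}^2$.

*Case 1: $W_j\le1/(64m^2)$.* Then $\sum_lM_{jl}^2\le W_j+\sigma^2\le1/(32m^2)$, so $|\rho_j(0)|\ge3/4$. The martingale $\rho_j(X^s)-\rho_j(0)$ has variance at most $1/(32m)$. The event $j\notin O_s$ requires a deviation of at least $1/2$. By Chebyshev's inequality, its probability is at most $1/(8m)\le p_s$.

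*Case 2: $W_j>1/(64m^2)$.* The induction hypothesis applies at time $s-1$ to each $l\in\mathcal E$. By Markov's inequality,

$$\Pr\Big(\sum_{l\in\mathcal E\setminus O_{s-1}}M_{jl}^2>\frac m{m+1}W_j\Big)\le(1+1/m)p_{s-1}.$$

Outside this event, conditionally on the earlier stages, $\rho_j(X^s)$ is Gaussian with variance at least $W_j/(m+1)\ge1/(128m^3)$. Whatever its mean, it lies in $(-\delta,\delta)$ with probability at most $\delta\sqrt{128m^3}\le1/(8m)$. Adding the two probabilities proves (16).

Since $p_{m-1}<1/4$, each $j\in\mathcal G$ belongs to $O_{m-1}$ with probability at least $3/4$.

**From the walk to a path.** Join $X^{s-1}$ to $X^s$ by $m$ segments, changing one layer at a time in the order $G_m,G_{m-1},\dots,G_1$. Segments of length zero are allowed. Give the segment for $G_b$ the active set $G_b\cap O_{s-1}$.

Let $j$ be in this set. At either endpoint of the segment, the coordinates changed during stage $s$ all lie in $J_{b-1}$. Hence $\rho_j-\rho_j(X^{s-1})$ at that endpoint is conditionally a centered Gaussian with variance at most $\sigma^2$. If both deviations are at most $3\sigma\sqrt m\le\delta/2$, then $|\rho_j|\ge\delta/2$ on the whole segment.

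A sum of conditionally centered Gaussian increments, with total conditional variance at most $V$, exceeds $3\sqrt{mV}$ in magnitude with probability at most $2e^{-9m/2}$. Apply this with:

- $V=\sigma^2$ for the deviations just described;
- $V=1$ for each $g_j^s$;
- $V=m$ for each coordinate of a vertex and of its image under $M$.

Properties 1–3 fail on this path with probability $O(nm^2e^{-9m/2})$.

Take $m$ independent paths. Traverse each one and retrace it to zero with the same active sets. This gives $2m^3$ segments. The probability that a property fails, or that some $j\in\mathcal G$ is never active, is at most

$$O(nm^3e^{-9m/2})+n4^{-m}.$$

Since $n\le e^m$, this is below $1/10$ for $m\ge m_0$. ∎

### A.7 Proof of Lemma 9

Fix a loop from Lemma 8.

**Reference trajectory.** Set

$$h=\frac\nu{2n},\qquad\ell=\lceil m^{-8}/h\rceil,\qquad L=Q\ell.$$

Then $2m^{-5}\le Lh\le4m^{-5}$ and $(1+h)^L\le1+5m^{-5}$.

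Traverse each segment in $\ell$ equal increments, obtaining points $\gamma_0,\dots,\gamma_L$. Let $\mathcal A(t)$ be the active set for the increment from $t$ to $t+1$. Define $\bar x_t=(1+h)^t\gamma_t$ for $0\le t\le L$. Since $\bar x_0=\bar x_L=0$, we may extend $\bar x_t$ and $\mathcal A(t)$ with period $L$.

The vector $f_t=\bar x_{t+1}-(1+h)\bar x_t$ is supported on $\mathcal A(t)$ and satisfies $\|f_t\|_\infty\le6\sqrt m/\ell$. Within a period,

$$|\rho_j(\bar x_t)-\rho_j(\gamma_t)|\le15m^{-4}\le\delta/8.$$

We construct states $x_t\in\mathbb R^{\mathcal G}$ with $x_0=0$, and write $e_t=x_t-\bar x_t$. Call time $t$ *regular* if $\|e_t\|_\infty\le\delta/8$ and $\|Me_t\|_\infty\le\delta/8$. At a regular time,

$$\|x_t\|_\infty\le4m,\qquad|\rho_j(x_t)|\le4m\quad(j\in J),\qquad|\rho_j(x_t)|\ge\delta/4\quad(j\in\mathcal A(t)). \tag{17}$$

**Sampling rule.** Before the first irregular time, set

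$$v_{t,j}=\frac\theta h\cdot\frac{f_{t,j}-3e_{t,j}/\ell}{\rho_j(x_t)}\qquad(j\in\mathcal A(t)),$$

and $v_{t,j}=0$ for all other examples. By (17),

$$|v_{t,j}|\le m^{-4}(6\sqrt m+1)\cdot4m^3\le1/2.$$

Draw $i_t=j$ with probability

$$\pi_{t,j}=\frac{(1-\nu P_{jj})(1+v_{t,j})}{2n}\in\Big[\frac{1-\nu}{4n},\frac1n\Big],$$

and draw $i_t=0$ with the remaining probability. For $j\in J$, define the martingale differences

$$\mu_{t,j}=\frac{\nu\rho_j(x_t)}{\theta(1-\nu P_{jj})}\big(\mathbf 1\{i_t=j\}-\pi_{t,j}\big).$$

For $j\in\mathcal G$, update

$$x_{t+1,j}=(1+h)x_{t,j}+\frac h\theta v_{t,j}\rho_j(x_t)+\mu_{t,j}. \tag{18}$$

From the first irregular time onward, keep drawing indices with $v=0$, but define $\mu=0$. The states are then no longer used.

**Relation to the inverse updates.** Put $z_t=z(x_t)$. Before the first irregular time, (4) and (5) show that the conditional mean of $\mathcal T_{i_t}^{-1}(z_t)-z_t$ is

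$$h\sum_j(1+v_{t,j})r_j(z_t)u_j=hz_t+h\sum_jv_{t,j}r_j(z_t)u_j.$$

This identity is where preconditioning is essential. The centered part is $\theta\sum_{j\in J}a_j\mu_{t,j}u_j$. Comparing with (18),

$$\mathcal T_{i_t}^{-1}(z_t)-z_{t+1}=\theta\sum_{j\in J_m}a_j\mu_{t,j}u_j.$$

By (17), $\theta\sum_j|\mu_{t,j}|\le16m\nu$, so this difference has norm at most $\zeta$. At regular times we also have $\|z_t\|\le4m\theta\|a\|\le\|\xi\|$. It remains to find a realization that is regular through time $T$ and has small $\Gamma_T$.

**The error has deterministic coefficients.** Up to and including the first irregular time,

$$e_{t,j}=\sum_{s<t}\Phi_j(t,s)\mu_{s,j},\qquad\Phi_j(t,s)=\prod_{s<s'<t}\Big(1+h-\frac3\ell\mathbf 1\{j\in\mathcal A(s')\}\Big). \tag{19}$$

All factors are positive and deterministic. Each $j\in\mathcal G$ is active at least $\ell$ times per period. A product of $L$ consecutive factors is therefore at most $e^{Lh-3}\le1/16$, and any shorter product is at most $2$.

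Let period $p$ consist of the draws $pL\le s<(p+1)L$. For $t>pL$, define the lag $k=\lceil t/L\rceil-1-p\ge0$. For $s<t$ in period $p$,

$$\Phi_j(t,s)\le\phi_k:=32\cdot16^{-k}.$$

Let $\mathcal W$ consist of the coordinate vectors of $\mathbb R^{\mathcal G}$ and the rows of $M$ restricted to $\mathcal G$. It contains at most $2n$ vectors, each of norm at most one. For $w\in\mathcal W$, put

$$Z_p(w,t)=\sum_{\substack{pL\le s<(p+1)L\\s<t}}\ \sum_{j\in\mathcal G}w_j\Phi_j(t,s)\mu_{s,j}.$$

Call period $p$ *successful* if

$$|Z_p(w,t)|\le2^{-k}\delta/16\qquad\text{for all }w\in\mathcal W\text{ and }t>pL.$$

This event is determined by the end of period $p$. If periods $0,\dots,p$ are successful, then all times through $(p+1)L$ are regular. Indeed, at a first irregular time, (19) would give $|w^\top e_t|\le\sum_{k\ge0}2^{-k}\delta/16=\delta/8$ for every $w\in\mathcal W$, a contradiction.

**Each period succeeds with high probability.** We use the inequality of Freedman (1975): a sum of martingale differences bounded by $R$, with total conditional variance at most $V$, exceeds $\lambda$ in magnitude with probability at most $2\exp[-\lambda^2/(2V+2R\lambda)]$.

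Condition on the draws before period $p$. Each nonzero increment of $Z_p(w,t)$ is the centered version of a random variable that vanishes when $i_s\notin\mathcal G$. When $i_s=j\in\mathcal G$, that variable has magnitude at most $8m^{13}\nu\phi_k|w_j|$. Since $\pi_{s,j}\le1/n$, $\|w\|\le1$, and $L\nu/n\le8m^{-5}$, we may take

$$R=16\phi_km^{-17},\qquad V=\frac Ln(8m^{13}\nu\phi_k)^2\le512\,\phi_k^2m^{-9}.$$

The threshold is $\lambda=2^{-k}\delta/16=\phi_k8^km^{-3}/512$. It is exceeded with probability at most $2\exp(-c\,8^km^3)$, for an absolute $c>0$.

There are $L$ times at each lag. Moreover, $n\le e^m$ and $L\le8n(m+1)^{30}$. The conditional probability that period $p$ fails is thus at most

$$4nL\sum_{k\ge0}\exp(-c\,8^km^3)\le e^{-m}.$$

Let $\Omega$ be the event that the first $\lceil T/L\rceil$ periods succeed. Using $1/L\le\nu m^5/(4n)$,

$$\Pr(\Omega)\ge(1-e^{-m})^{\lceil T/L\rceil}\ge\tfrac12e^{-\nu T/(12n)}. \tag{20}$$

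**Contraction.** At all times, regular or not, (4) and the lower bound on $\pi_{t,j}$ give

$$\mathbb E\big[\|\Gamma_{t+1}\|_F^2\,\big|\,i_0,\dots,i_{t-1}\big]=\|\Gamma_t\|_F^2-\sum_j\pi_{t,j}\nu(2-\nu P_{jj})\|\Gamma_tu_j\|^2\le\Big(1-\frac\nu{3n}\Big)\|\Gamma_t\|_F^2.$$

Hence $\mathbb E\|\Gamma_T\|_F^2\le d\,e^{-\nu T/(3n)}$. By (20),

$$\mathbb E\big[\|\Gamma_T\|_F^2\,\big|\,\Omega\big]\le2d\,e^{-\nu T/(4n)}.$$

Some realization in $\Omega$ therefore has all the required properties. ∎

### A.8 Proof of Theorem 10

For $C_0$ sufficiently large, (11) implies $m\ge\max\{m_0,\log n\}$. It also implies that $m\ge d(d+1)$ or $m\ge\log(n/\varepsilon)$. Let $T$ be the number in (12), and apply Lemma 9.

If $m\ge d(d+1)$, then $\zeta=0$ by Lemma 7. If $m\ge\log(n/\varepsilon)$, then $d\le n$ gives $T\nu\le5me^m$, and Lemma 7 yields

$$T\zeta\le160\,m^{2-8m}e^m\|\xi\|\le\tfrac12e^{-m}\|\xi\|\le\tfrac\varepsilon2\|\xi\|.$$

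Present the indices in reverse order, omitting skipped rounds. By Lemma 4, every initial state $z$ reaches a state $z'$ with

$$\|z'\|\le\sqrt{\varepsilon/8}\,(\|z\|+\|\xi\|)+\tfrac\varepsilon2\|\xi\|.$$

Consequently,

$$\|z'\|^2\le\tfrac\varepsilon2(\|z\|^2+\|\xi\|^2)+\tfrac{\varepsilon^2}2\|\xi\|^2\le\varepsilon(\|z\|^2+\|\xi\|^2).$$

Dividing by $2n$ and using (4) proves the theorem. ∎

When $m\ge\log(n/\varepsilon)$, there are only $O(m^6)$ periods, so $\Pr(\Omega)\ge1-O(m^6e^{-m})$. By Markov's inequality, the required bound on $\Gamma_T$ fails with probability at most $1/2$. A single random construction of the loop and the sequence therefore succeeds with probability at least $1/3$.

### A.9 Proof of Proposition 12

Take $d=n$ and let $\psi_i$ be $\sqrt n$ times the $i$th coordinate vector. This is a complete pool space in the sense of Anonymous (2027), and the two learners coincide. Start at $z=(1,\dots,1)$. If example $i$ is presented $k_i$ times, then

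$$\frac{E_T}{E_0}=\frac1n\sum_i(1-\nu)^{2k_i},\qquad\sum_ik_i=T.$$

At least $n-T$ terms equal one, which gives the first bound. For $\nu\le1/2$, convexity gives $E_T/E_0\ge(1-\nu)^{2T/n}\ge e^{-4\nu T/n}$, which gives the second. ∎
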